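# State Space Estimation Below the Square Root for Programs with Logarithmic Word Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast one can count the maximal Mazurkiewicz traces of a sequentially consistent read/write program whose runs have at most $n$ events. The count can be as large as $N=n!$. Earlier approximate counters for this problem take the square root of the size of a search space. We show that the square root can be beaten when locations and values have $c\log_2 n$ bits, for a constant $c\ge1$. Up to factors polynomial in the program size, we count exactly in time $N^{c/(c+1)+o(1)}$, and to any constant relative error in randomized time $N^{c/(2c+1)+o(1)}$. For programs with at most $n$ locations and $n$ values, the latter is the cube root of $N$. We also determine the trade-off between time and approximation ratio, and the best product of expected time and relative variance for an unbiased estimator. All these exponents are optimal, unconditionally, among algorithms that use the threads as black boxes. Improving them by reading the program text would give an exponential speedup for general circuit satisfiability. Finally, unless RP = NP, polynomial time cannot achieve the ratio $N^{1/2-\epsilon}$, while $N^{1/2}$ is trivial.

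## 1 Introduction

How many behaviors will a model checker have to visit? For a checker based on optimal dynamic partial-order reduction (DPOR), the answer is the number $C(P)$ of maximal Mazurkiewicz traces of the program $P$.

Balasubramanian, Khoshechin Jorshari, Majumdar, Mathur and Zhang [1] studied this quantity for bounded programs of size $n$. They proved that computing it is #P-complete, and that the ratio $2^{n^{1-\epsilon}}$ cannot be reached in polynomial time unless RP = NP. By running Knuth's estimator [4] on the search tree of TruSt [5], they obtained a polynomial-time unbiased estimator, whose variance may be exponential. For guaranteed accuracy, they gave an approximate counter with running time $\tilde O(\sqrt M)$. Here $M\approx(n^2)^{n^2+1}$ is the size of a complete tree that contains the search tree.

These results leave open what a reliable estimate must cost.

> **Fine-grained estimation problem:** Given a program whose runs have at most $n$ events, how much time is needed to approximate $C(P)$ within a prescribed ratio?

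Such a program has at most $N=n!$ maximal traces, and the natural guess for a constant ratio is $\sqrt N$. Stockmeyer's lower bound for trees [3], cited in [1] as evidence of optimality, is a square root. So is the recent general upper bound of Clinch, Gaspers, Mackenzie and Wang [2]. It runs in the square root of a suitable upper bound on the count, and a bound that depends only on $n$ is at least $N$.

We show that this guess is wrong when the program has polynomially many locations and values. The true black-box exponent depends on the word size. The table gives the exponents of $N$, omitting $o(1)$ terms and factors polynomial in the program size.

| Number of locations and of values | Exact counting | Constant-ratio approximation |
|---|---|---|
| at most $n$ | $1/2$ | $1/3$ |
| at most $n^c$, $c\ge1$ | $c/(c+1)$ | $c/(2c+1)$ |
| unrestricted | $1$ | $1/2$ |

Under the convention of [1] that $n$ is the program size, the first row covers every program that lists its locations and values explicitly. Each row improves on $\sqrt M=2^{\Theta(n^2\log n)}$.

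The main idea is to describe a trace in two incomplete ways. Its *history* records what each thread did and saw, but not how the threads were ordered. Its *skeleton* records when and where writes occurred and which written values were observed, but not which threads acted. Given either description, we can count the traces that fit it in time $2^{O(n)}=N^{o(1)}$.

Either kind of description can take $N^{1-o(1)}$ values. However, no trace is expensive to describe in both ways. A read is expensive only if its location is written often, and the address of a frequently written location is cheap to repeat. Using the cheaper description for each trace gives the exact counter. Applying the exact counter to prefixes, and completing random prefixes by a random walk, gives the approximate counter.

**Contributions.** For sequentially consistent programs with reads and writes, we prove the following.

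- We give counters with the exponents in the table, a trade-off between time and ratio, and unbiased estimators with a variance guarantee (Theorem 2.1). In the first row, time $T\le N^{1/3}$ yields a ratio $R$ with $T^3R^2=N^{1+o(1)}$.
- We match all these exponents by black-box lower bounds and by a reduction from circuit satisfiability (Theorem 2.2).
- We raise the polynomial-time inapproximability bound from $2^{n^{1-\epsilon}}$ to the sharp $N^{1/2-\epsilon}$, assuming RP ≠ NP (Theorem 2.3).

The results are asymptotic. The algorithms use exponential space, and we have not implemented them.

## 2 The State Estimation Problem

### 2.1 Programming Model and Execution Graphs

We use the read/write model of [1]. A program has threads $1,\dots,k$ and shared locations, all initially $0$. Each thread is a deterministic procedure. Given the events it has performed so far, it halts, reads a location, or writes a value to a location. The procedure takes time polynomial in $|P|$ on every argument.

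An *event* consists of a thread, an index within that thread, and a label $\mathsf R(x,v)$ or $\mathsf W(x,v)$. A *run* is a sequence of events in which every thread follows its procedure and every read returns the value last written to its location. A thread is *active* after a run if it does not halt next. A run is *maximal* if no thread is active.

The input includes a bound $n\le|P|$ on the length of all runs, and we assume $n\ge4$. The convention $n=|P|$ of [1] is a special case.

After $i$ events, at most $n-i$ threads are active, since each of them could perform another event. We may therefore assume $k\le n$, and there are at most $N=n!$ maximal runs.

The *execution graph* of a run consists of its events, the relation $\mathsf{rf}$ that gives the source of each read, and the order $\mathsf{mo}$ of the writes to each location. The source of a read may be the initialization. We write $|G|$ for the number of events of $G$, not counting the initialization. The graph of a run is called *reachable*, and the graph of a maximal run is called *maximal*. The number of maximal graphs is $C(P)$.

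Two events *conflict* if they belong to the same thread, or if they access the same location and one is a write. The graph determines the order of each conflicting pair. In particular, a write precedes a read of its location exactly when it is the read's source or is $\mathsf{mo}$-before that source. Conversely, the events and these orders determine the graph.

Let $\prec$ be the transitive closure of these orders. Every linear extension of $\prec$ is a run with the same graph, because each read keeps its source. Thus execution graphs are the Mazurkiewicz traces of $P$.

### 2.2 Canonical Runs

A *layering* is a sequence $S_1,\dots,S_p$ of nonempty sets of events such that:

- **(L1)** no two events in the same layer conflict;
- **(L2)** for $j\ge2$, every event of $S_j$ conflicts with an event of $S_{j-1}$;
- **(L3)** listing the layers in order, each by increasing thread number, gives a run.

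This is the Foata normal form [6]. Every reachable graph has exactly one layering. For existence, put an event in layer $j$ if the longest $\prec$-chain ending in it has $j$ events. For uniqueness, note that (L1) forces chains to visit strictly increasing layers, while (L2) gives each event of $S_j$ a chain of $j$ events.

The run in (L3) is the *canonical run* of the graph. Canonicity can be tested in polynomial time. Prefixes of canonical runs are canonical, since truncation preserves (L1)–(L3).

### 2.3 Counting Execution Graphs: Upper and Lower Bounds

For a fixed rational $c\ge1$, a program has *width* $c$ if its locations and values are integers in $[0,n^c)$. Every program has width $\infty$. Put

$$\gamma=\frac{c}{c+1},\qquad \tau=\frac{\gamma}{1+\gamma}=\frac{c}{2c+1},$$

with $\gamma=1$ and $\tau=1/2$ for $c=\infty$.

An *$(R,\delta)$-approximate counter* returns a value in $[C(P)/R,\;R\,C(P)]$ with probability at least $1-\delta$. An estimator $X$ is *unbiased* if $\mathbb E X=C(P)$. Its *relative variance* is $\operatorname{Var}X/C(P)^2$.

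Logarithms are binary, and $\tilde O$ hides factors polynomial in $|P|$. Algorithms have random-access memory and, as in [1], can choose uniformly from a finite range. An algorithm is *black-box* if it is told $n$, $k$ and $|P|$, and otherwise only evaluates thread procedures on arguments of its choice.

**Theorem 2.1.** *For programs of width $c$, the following black-box algorithms exist.*

1. *A deterministic exact counter with running time $\tilde O(N^{\gamma+o(1)})$.*
2. *For $0<\epsilon\le1$ and $0<\delta\le1/2$, a $(1+\epsilon,\delta)$-approximate counter with running time $\tilde O(N^{\tau+o(1)}\epsilon^{-2}\log(1/\delta))$.*
3. *For each rational $\lambda\in[0,\tau]$, an $(N^{(1-\lambda/\tau)/2+o(1)},1/4)$-approximate counter with running time $\tilde O(N^{\lambda+o(1)})$.*
4. *For each integer $1\le B\le N^\tau$, an unbiased estimator with expected running time $\tilde O(B)$ and relative variance at most $N^{\tau+o(1)}/B$.*

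The $o(1)$ terms are $O(\log\log n/\log n)$. Sections 3–5 prove the theorem. The next result, proved in Appendix A.1, shows that none of its exponents can be lowered.

**Theorem 2.2.** *Fix a width $c$ and constants $\lambda,\lambda',\mu\ge0$. For programs of width $c$, even with only four locations, there is no black-box algorithm of any of the following kinds.*

1. *An exact counter with error probability $1/4$ and running time $\tilde O(N^\lambda)$, where $\lambda<\gamma$.*
2. *A $(2N^\mu,1/4)$-approximate counter with running time $\tilde O(N^\lambda)$, where $\lambda/\tau+2\mu<1$.*
3. *An unbiased estimator with expected running time $\tilde O(N^\lambda)$ and relative variance $O(N^{\lambda'})$, where $\lambda+\lambda'<\tau$.*

*If such an algorithm exists with access to the program text, then for some $\eta>0$, satisfiability of Boolean circuits $\varphi$ with $m$ inputs can be decided with bounded error in time $2^{(1-\eta)m}|\varphi|^{O(1)}$.*

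The programs in this proof may have size larger than $n$. Theorem 2.2 therefore concerns the exponent in terms of the number of events, and does not impose $n=|P|$.

Since $1\le C(P)\le N$, the answer $\sqrt N$ always has ratio at most $\sqrt N$. Polynomial time gains essentially nothing over this answer (proof in Appendix A.2).

**Theorem 2.3.** *Unless RP = NP, for no constant $\epsilon>0$ is there a polynomial-time $(N^{1/2-\epsilon},1/4)$-approximate counter. This holds for loop-free programs with three Boolean shared locations, and also when $n$ is taken to be the number of instructions.*

## 3 Exact Counting from Two Descriptions

For $0\le a\le n$, the *frontier* $\mathcal G_a$ consists of the reachable graphs with exactly $a$ events and the maximal graphs with fewer than $a$ events. Let $Z_a=|\mathcal G_a|$. In particular, $Z_n=C(P)$.

An *index* of $\mathcal G_a$ is a data structure that stores $Z_a$ and returns the $i$-th member of $\mathcal G_a$, in some fixed order, in polynomial time. We write $\Gamma$ for factors of the form $2^{O(n\log\log n)}=N^{o(1)}$.

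**Proposition 3.1.** *For programs of width $c$, an index of $\mathcal G_a$ can be built deterministically in time $\tilde O(n^{\gamma a}\,\Gamma)$.*

For $c=\infty$, list the at most $(a+1)n^a$ runs with at most $a$ events, and keep the canonical runs of members of $\mathcal G_a$. In the rest of this section, $c$ is finite.

### 3.1 Histories and Skeletons

The *history* of a reachable graph is its set of labeled events, without $\mathsf{rf}$ and $\mathsf{mo}$.

The *skeleton* of a graph with layering $S_1,\dots,S_p$ consists of $p$ and one *slot* $(j,x,\nu)$ for each write to a location $x$ in a layer $S_j$. If some read of the graph has this write as its source, then $\nu$ is the value written. Otherwise $\nu=\bot$. A slot does not name the writing thread.

**Example 3.2.** If $n$ threads each write once to $x$, there are $N$ maximal graphs, and all have the same history.

Now suppose that one thread writes $1,\dots,q$ to $x$, where $q=\lfloor n/\log n\rfloor$, and $n-q$ other threads each read $x$ once. The maximal graphs have $(q+1)^{n-q}=N^{1-o(1)}$ histories. They have only $2^{O(n)}$ skeletons, since it suffices to say which layers contain a write and which writes are observed. ∎

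In a graph $G$, let $r_x$ and $w_x$ be the numbers of reads and writes of $x$. Let $u_x$ be the number of these writes that are the source of some read. Then $u_x\le\min(r_x,w_x)$. Define the *history cost* and the *skeleton cost* by

$$\alpha(G)=\sum_x r_x\lceil\log(w_x+1)\rceil,\qquad
\beta(G)=\sum_{x:\,w_x\ge1}\Big(c(1+u_x)\log n+(w_x-1)\log\frac n{w_x}\Big).$$

The history cost depends only on the history. We will see that these costs are essentially the numbers of bits needed for the two descriptions.

**Lemma 3.3.** *Every reachable graph satisfies $c\,\alpha(G)+\beta(G)\le c\,|G|\,(1+\log n)$.*

*Proof.* Locations that are never written contribute nothing to the left side. Fix a written location, drop the subscripts, and put $y=\log(n/w)\ge0$. Using $r\ge u$ and $c\ge1$,

$$\begin{aligned}
cr\log w+c(1+u)\log n+(w-1)y
&\le cr\log n-cuy+c(1+u)\log n+c(w-1)y\\
&=c(r+w)\log n-c(w-1-u)\log w\\
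&\le c(r+w)\log n+c\log w.
\end{aligned}$$

The last step uses $u\le w$. Since $\lceil\log(w+1)\rceil\le1+\log w$ and $\log w\le w$, the location contributes at most $c(r+w)(1+\log n)$. Summing over locations proves the lemma. ∎

Set $\theta=\lceil\gamma a(1+\log n)\rceil$. As $c(1-\gamma)=\gamma$, the lemma gives

$$G\in\mathcal G_a\ \text{ and }\ \alpha(G)>\theta\quad\Longrightarrow\quad\beta(G)\le\theta. \tag{1}$$

### 3.2 Graphs with a Cheap History

A *candidate history* is a set of at most $n$ events in which each thread's events form an initial part of an execution of its procedure, given the values recorded in its reads. It need not come from a run.

**Lemma 3.4.** *In time $\tilde O(2^\theta\Gamma)$, one can list at most $2^\theta\Gamma$ distinct candidate histories that include the history of every reachable $G$ with $\alpha(G)\le\theta$.*

*Proof.* We give a short code for the history $E$ of such a graph. The code must avoid recording a schedule, which could cost $\log n$ bits per event.

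List $E$ greedily as follows. The first unlisted event of a thread is *ready* if it is a write, a read of $0$, or a read $\mathsf R(x,v)$ for which a write $\mathsf W(x,v)$ is already listed. At each step, list the ready event with the least thread number.

The process never gets stuck. Indeed, fix a run with history $E$. Its earliest unlisted event is ready, because all its thread predecessors and its source, if any, come earlier in the run. The greedy listing itself need not be a run.

For a read $e$ with label $\mathsf R(x,v)$ and $v\ne0$, let $j(e)$ be the position of the first write of $v$ among the writes to $x$ in the greedy listing. For all other events, let $j(e)=0$. The code consists of the number of events of each thread and the numbers $j(e)$, arranged by thread and index.

A decoder can reproduce the greedy listing. From the events already decoded, it obtains each thread's next operation by calling its procedure. A pending read $e$ of $x$ is ready exactly when at least $j(e)$ writes to $x$ have been listed. Its value is that of the $j(e)$-th such write, or $0$ if $j(e)=0$.

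A read of $x$ has $j(e)\le w_x$. Thus the binary lengths of the numbers $j(e)$ sum to at most $\alpha(G)\le\theta$, where $0$ has length zero. There are at most $\binom{n+k}{k}\le4^n$ choices for the thread lengths and $(2+\log n)^n$ choices for the binary lengths. For each choice, there are at most $2^\theta$ choices for the digits.

Run the decoder on all these codes, discard those on which it fails, and remove duplicates by sorting. ∎

**Lemma 3.5.** *Given a candidate history $E$, one can build in time $\tilde O(2^{O(n)})$ a directed acyclic graph (DAG) whose accepting paths correspond bijectively to the reachable graphs with history $E$.*

*Proof.* We construct the layering one layer at a time. A node is a triple $(U,S,L)$ of subsets of $E$. Here $U$ is the set of events placed so far, $S$ is the last layer, and $L$ contains the last write to each location written so far. The initial node is $(\emptyset,\emptyset,\emptyset)$.

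There is an outgoing edge for each nonempty $S'\subseteq E\setminus U$ satisfying these conditions:

- each event of $S'$ is the first event of its thread outside $U$;
- no two events of $S'$ conflict;
- if $U\ne\emptyset$, each event of $S'$ conflicts with an event of $S$;
- each read in $S'$ has the value of the write to its location in $L$, or $0$ if there is none.

The edge leads to $(U\cup S',S',L')$, where $L'$ is $L$ updated with the writes in $S'$. Nodes with $U=E$ accept. The conditions express exactly (L1)–(L3), so accepting paths are the layerings with event set $E$. There are at most $8^n$ nodes, each with at most $2^n$ outgoing edges. ∎

**Remark 3.6.** With $h$ values, there are at most $4^nh^n$ candidate histories, since thread lengths and read values determine a history. Lemma 3.5 alone therefore computes $C(P)$ in time $\tilde O(2^{O(n)}h^n)$, for any number of locations. For Boolean values this is $\tilde O(2^{O(n)})$, although $C(P)$ can still equal $n!$.

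### 3.3 Graphs with a Cheap Skeleton

A *candidate skeleton* is a number $p\le n$ together with at most $n$ slots $(j,x,\nu)$, where $1\le j\le p$ and each pair $(j,x)$ occurs at most once. By (L1), every skeleton has this form.

**Lemma 3.7.** *In time $\tilde O(2^\theta\Gamma)$, one can list at most $2^\theta\Gamma$ distinct candidate skeletons that include the skeleton of every reachable $G$ with $\beta(G)\le\theta$.*

*Proof.* Order the slots by layer and then by location. For the first slot on each location, write down the location. For every later slot, write down the *gap*, which is its distance in this order from the previous slot on the same location. This is interval coding [7]. Also write down every value other than $\bot$. These fields form the *payload*.

A separate *header* records $p$ and the number of slots in each layer. For each slot, it also records whether the slot is first on its location, whether it carries $\bot$, and the binary length of its gap. The header has $O(n\log\log n)$ bits, and header and payload together determine the skeleton.

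A location with $w\ge2$ writes has $w-1$ gaps, whose sum is at most $n$. By concavity, their logarithms sum to at most

$$(w-1)\log\frac n{w-1}\le(w-1)\log\frac nw+2.$$

The name of a location $x$ and its $u_x$ observed values take $\lceil c\log n\rceil$ bits each. Rounding costs at most one bit per field, and there are at most two fields per slot. The payload therefore has at most $\beta(G)+4n$ bits.

Enumerate all headers and all payloads of at most $\theta+4n$ bits. Decode them, discard malformed results, and remove duplicates. ∎

We cannot now proceed layer by layer, because the threads may jointly have too many local states. Instead, we proceed thread by thread. The skeleton tells each thread what it would read in any layer, so the threads interact only through sets of slots.

**Lemma 3.8.** *Given a candidate skeleton $\sigma$, one can build in time $\tilde O(2^{O(n)})$ a DAG whose accepting paths correspond bijectively to the graphs $G\in\mathcal G_a$ with skeleton $\sigma$ and $\alpha(G)>\theta$.*

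*Proof.* Let $\sigma$ have $p$ layers. For a thread $t$ and a set $J\subseteq\{1,\dots,p\}$, the *replay* $(t,J)$ runs $t$ alone and places one event in each layer $j\in J$, in increasing order. Call an access to $x$ in layer $j$ *anchored* if $j=1$, or $j-1\in J$, or $\sigma$ has a slot at $(j-1,x)$. Accesses are handled as follows.

- A write of $v$ to $x$ in layer $j$ requires a slot $(j,x,v)$ or $(j,x,\bot)$, which it *fills*. If the write is not anchored, it marks the slot as *needy*.
- A read of $x$ in layer $j$ must be anchored, and there must be no slot at $(j,x)$. If $x$ has no slot in an earlier layer, the read returns $0$. Otherwise, the latest such slot must carry a value $v\ne\bot$. The read then returns $v$ and *uses* that slot. In both cases, the read *supports* the slot at $(j+1,x)$, if there is one.

The replay fails if a requirement is violated or if $t$ halts before performing $|J|$ events. A tuple $(J_1,\dots,J_k)$ is *valid* if all replays $(t,J_t)$ succeed and:

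- **(V1)** every slot is filled by exactly one thread;
- **(V2)** every slot whose value is not $\bot$ is used;
- **(V3)** every needy slot is supported;
- **(V4)** $J_1\cup\dots\cup J_k=\{1,\dots,p\}$.

We claim that valid tuples correspond bijectively to layerings with skeleton $\sigma$.

Take a valid tuple, and let $S_j$ be the set of events placed in layer $j$. These sets are nonempty by (V4). Each thread places at most one event in a layer. Two writes to one location cannot share a layer, by (V1). A read cannot share a layer with a write to its location, since that write fills a slot. This proves (L1).

By (V1), the writes correspond exactly to the slots. Each read therefore returns the value of the last preceding write to its location, or $0$ if there is none. This proves (L3).

For $j\ge2$, a read in $S_j$ conflicts with an event of $S_{j-1}$ exactly when it is anchored. A write in $S_j$ does so exactly when it is anchored or its slot is supported. Hence the rule for reads and (V3) give (L2). Finally, the rule for reads and (V2) say that a slot carries a value exactly when its write is the source of a read. So the layering has skeleton $\sigma$.

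Conversely, take a layering with skeleton $\sigma$, and let $J_t$ be the set of layers in which $t$ acts. By induction along $J_t$, the replay $(t,J_t)$ succeeds and reproduces the events of $t$. The equivalences just stated give (V1)–(V4). The two constructions are inverse to each other, which proves the claim.

The DAG chooses $J_1,\dots,J_k$ in turn. A node records:

- the number of threads processed;
- the sets of filled, used, needy and supported slots;
- the set of occupied layers;
- the number of events so far and their history cost;
- whether every processed thread halts immediately after its replay.

The history cost can be accumulated in this way because $\sigma$ determines every $w_x$. It is an integer of size $O(n\log n)$.

There is one outgoing edge for each $J$ whose replay by the next thread succeeds, fills no slot that is already filled, and keeps the number of events at most $a$. Parallel edges are kept distinct.

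A node accepts if all threads have been processed, (V1)–(V4) hold, the history cost exceeds $\theta$, and either there are $a$ events or all threads halt. There are $2^{O(n)}$ nodes, each with at most $2^n$ outgoing edges. ∎

### 3.4 Building the Index

> **Algorithm I.** List candidate histories by Lemma 3.4. Keep those of history cost at most $\theta$ that have exactly $a$ events, or have fewer and leave no thread active. Build the DAG of Lemma 3.5 for each. List candidate skeletons by Lemma 3.7, and build the DAG of Lemma 3.8 for each. Join all the DAGs under a new root. For every node, compute the number of accepting paths from it and the partial sums over its outgoing edges.

*Proof of Proposition 3.1.* A graph $G\in\mathcal G_a$ with $\alpha(G)\le\theta$ is represented once, under its own history. A graph with $\alpha(G)>\theta$ is represented once, under its own skeleton, which is listed by (1). No other graph is represented. Thus the number of accepting paths from the root is $Z_a$.

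The DAG has depth at most $n+1$, and all path counts have polynomially many bits. Binary search in the partial sums finds the $i$-th accepting path in polynomial time, and the path spells out its graph. The total construction time is $\tilde O(2^\theta\Gamma)=\tilde O(n^{\gamma a}\Gamma)$. ∎

## 4 Unbiased Estimation from an Indexed Frontier

Once the index is built, we can start a random walk from a uniform member of the frontier. The following procedure is Knuth's estimator [4] with its first $a$ steps replaced by one exact uniform choice.

> **Algorithm F.** Choose $H\in\mathcal G_a$ uniformly and execute its canonical run. While some thread is active, choose an active thread uniformly and execute its next event. Let $d_1,\dots,d_q$ be the numbers of active threads at these steps. If the resulting maximal run is canonical, return $X=Z_a\,d_1\cdots d_q$. Otherwise return $X=0$.

**Proposition 4.1.** *Given the index, Algorithm F runs in polynomial time and is unbiased. Moreover, $Z_a\le2^nC(P)$ and*

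$$\mathbb E X^2\le n^{n-a}Z_a\,C(P)\le2^nn^{n-a}\,C(P)^2.$$

*Proof.* Let $G$ be a maximal graph. Its canonical run can be produced from exactly one $H\in\mathcal G_a$, namely the graph of its first $\min(a,|G|)$ events. Here we use that prefixes of canonical runs are canonical. The run is produced with probability $1/(Z_ad_1\cdots d_q)$, so it contributes exactly $1$ to the expectation. Hence $\mathbb E X=C(P)$.

There are at most $n-a$ random steps after $H$ is chosen, each with at most $n$ choices. Thus $0\le X\le n^{n-a}Z_a$, which gives the first bound on $\mathbb E X^2$.

A run of any $H\in\mathcal G_a$ extends to a maximal run. So $H$ is the restriction of some maximal graph to a subset of its events. A maximal graph has at most $2^n$ such restrictions, and therefore $Z_a\le2^nC(P)$. ∎

Increasing $a$ by one thus multiplies our bound on the preprocessing time by $n^\gamma$ and divides our bound on the relative variance by $n$.

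## 5 Faster Approximate Counters

We now prove Theorem 2.1. Write $C=C(P)$, and recall that $n^n=N^{1+o(1)}$ and $1/\tau=1+1/\gamma$. All algorithms above use the program only through its thread procedures.

**Exact counting.** Apply Proposition 3.1 with $a=n$.

**Small relative error.** Take $a=\lceil n/(1+\gamma)\rceil$. Then $\gamma a\le\tau n+1$ and $n-a\le\tau n$. Building the index takes time $\tilde O(N^{\tau+o(1)})$.

Average $\lceil16\cdot2^nn^{n-a}\epsilon^{-2}\rceil$ independent trials of Algorithm F. By Proposition 4.1 and Chebyshev's inequality, the average is within $\epsilon C/2$ of $C$ with probability at least $3/4$. In that event it is within a factor $1+\epsilon$ of $C$. The median of $O(\log(1/\delta))$ such averages gives part 2.

**Time against ratio.** Take $a=\lfloor\lambda n/\gamma\rfloor$, and let $\bar X$ be the average of $s=n^{\lfloor\lambda n\rfloor}$ trials. The total time is $\tilde O(N^{\lambda+o(1)})$. Put

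$$Q=n^{n-a}/s,\qquad \Delta=100\cdot2^nQ,\qquad Y=\max(\bar X,\,2^{-n}Z_a).$$

Then $1\le Q\le n^{(1-\lambda/\tau)n+2}$. Since $2^{-n}Z_a\le C$, Markov's inequality gives $Y\le10C$ with probability at least $0.9$. For the other direction, there are two cases.

- If $C\ge100QZ_a$, then $\operatorname{Var}\bar X\le QZ_aC\le C^2/100$. So $Y\ge C/2$ with probability at least $0.96$.
- If $C<100QZ_a$, then $C<\Delta Y$ always.

With probability at least $0.86$, we therefore have $C/\Delta\le Y\le10C$. The output $Y\lceil\sqrt\Delta\rceil$ is then within a factor $20\sqrt\Delta=N^{(1-\lambda/\tau)/2+o(1)}$ of $C$. This proves part 3.

**Time against variance.** Take $a$ as in part 2. The average of $2^nn^{n-a}$ trials is unbiased and has second moment at most $2C^2$. Including preprocessing, it takes time $\tilde O(T)$ for a computable integer $T=N^{\tau+o(1)}$ with $T\ge N^\tau$.

Apply the standard Russian roulette technique [8]. With probability $B/T$, compute this average and multiply it by $T/B$. Otherwise return $0$. The result is unbiased, has expected running time $\tilde O(B)$, and has second moment at most $2(T/B)C^2$. This proves part 4 and completes the proof of Theorem 2.1. ∎

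For $B=1$, the last estimator is polynomial-time only in expectation, whereas the estimators of [1] are polynomial-time on every trial. Its role is to attain the optimal product of time and relative variance.

## 6 Related Work

The problem and the execution-graph model come from Balasubramanian et al. [1]. Theorem 2.1 improves their approximate counting theorem, and Theorem 2.3 sharpens their inapproximability theorem. Our lower bounds reuse their idea of letting a satisfying assignment release many further traces. We add gadgets that determine how much information can reach one thread per event, which is what fixes the exponents.

Their counter enumerates when the count is small and samples when it is large, following Stockmeyer [3]. Clinch et al. [2] develop this principle for general self-reducible problems. The unrestricted-width case of Theorem 2.1(2) is in the same spirit, and we claim no new idea for it. Clinch et al. also combine exponential preprocessing with sampling, for independent sets and #2-SAT. Our gain below the square root comes from the two descriptions of Section 3. It does not contradict Stockmeyer's bound, which concerns arbitrary trees.

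Several ingredients are classical: Foata normal forms [6], interval coding [7], and dynamic programming over subsets. Grouping executions by the values read is familiar from value-based partial-order reduction [9]. Lemma 3.5 is a counting analogue of single-exponential algorithms for testing a fixed history, such as that of Chini and Saivasan [10].

De Colnet, Meel and Mathur [11] give a fully polynomial randomized approximation scheme for the traces of an explicit automaton over a fixed alphabet. The automaton of a program can be exponentially large, and our number of threads is not fixed. Zhang, Majumdar, Mathur and Ong [12] study the hardness and unbiased estimation of the number of reads-from classes, which is a different quantity from $C(P)$.

A recent preprint [13] announces a refutation of the counting exponential-time hypothesis, which would also refute ETH and SETH. None of our statements assumes these hypotheses. The black-box bounds are unconditional. The consequence in Theorem 2.2 is an algorithm for general circuits, and we know of no such algorithm. Circuit satisfiability has been used as a basis for fine-grained lower bounds before [14].

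## 7 Conclusions and Future Work

For sequentially consistent read/write programs with $n$ events and words of $c\log n$ bits, where $c\ge1$, the black-box complexity of counting traces is $N^{c/(c+1)+o(1)}$. For constant-ratio approximation it is $N^{c/(2c+1)+o(1)}$. The square root is the limit as the word size grows.

We do not know whether these running times can be achieved in polynomial space. The exponents for $n^c$ values with $0<c<1$ also remain open, as do extensions to atomic read-modify-write operations and weak memory models.

## A Proofs of the Lower Bounds

### A.1 Proof of Theorem 2.2

It suffices to treat finite $c$. If one of the strict inequalities in the theorem holds for $c=\infty$, it also holds for a large finite $c$. Increasing $\lambda,\lambda',\mu$ slightly, we may take them to be rational.

**The program.** Fix integers $f\ge1$ and $g\ge0$, and put

$$d=\lfloor(c-1)f\rfloor,\qquad D=d+2f+g+2.$$

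Let $\varphi$ be a circuit with $m$ inputs. For an integer $K\ge2$ chosen below, put $b=\lceil K^{d/f}\rceil$. The program $P_\varphi$ has four locations, *clock*, *mail*, *flag* and $z$, and the following threads.

- One *ticker* writes $1,2,\dots,K-1$ to *clock*.
- There are $K$ *reporters*, numbered $0,\dots,K-1$. Reporter $i$ reads *clock* $d$ times. It regards the resulting tuple as a number below $K^d\le b^f$ and splits this number into $f$ digits in base $b$. For each digit $h$ in turn, it writes the message $ib+h$ to *mail*.
- One *checker* reads *mail* $fK$ times. Depending on the values read, it may then write $1$ to *flag*.
- There are $K$ *amplifiers*. Each reads *flag* once and, if it sees $1$, writes to $z$ exactly $g$ times.

Every run has at most

$$(K-1)+K(d+f)+(fK+1)+K(1+g)=KD$$

events, and we set $n=KD$. All values are below $Kb\le2K^c\le n^c$. Thus the program has width $c$.

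Call the checker's sequence of values *regular* if two conditions hold. First, each of its $f$ consecutive blocks of $K$ values contains exactly one message from each reporter. Second, the digits of each reporter encode a nondecreasing tuple in $\{0,\dots,K-1\}^d$.

A regular sequence is specified by $f$ permutations and $K$ nondecreasing tuples. The number of regular sequences is therefore

$$\Lambda=(K!)^f\binom{K+d-1}{d}^{K},\qquad\text{with}\qquad\log\Lambda=(d+f)K\log K-O(K).$$

Every regular sequence occurs in some run. First run the ticker, letting each reporter read at the moments prescribed by its tuple. Then deliver the messages in the prescribed order, with one read by the checker after each write.

Choose the least $K\ge2$ with $\Lambda\ge2^m$. Since $\log N=(1+o(1))DK\log K$, we have

$$2^m=N^{(d+f)/D+o(1)}. \tag{2}$$

Regular sequences can be numbered $0,\dots,\Lambda-1$ in polynomial time, by ranking the permutations and tuples lexicographically and combining the ranks in mixed radix. The checker writes to *flag* exactly when its sequence is regular and the $m$ lowest bits of its number satisfy $\varphi$. Hence *flag* is written in some run if and only if $\varphi$ is satisfiable. The program can be constructed in polynomial time.

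**The gap.** Suppose $\varphi$ is unsatisfiable. Then all maximal runs have the same length, and at most $K(d+f+2)$ of their events belong to threads other than the checker. A run is determined by the positions of the checker's events and the threads of the remaining events. Therefore

$$C(P_\varphi)\le U:=2^n(2K+1)^{K(d+f+2)}=N^{(d+f+2)/D+o(1)}. \tag{3}$$

Suppose $\varphi$ is satisfiable. Schedule all amplifiers after the write to *flag*. Their writes can then be arranged in $g$ rounds, each in any order. Different arrangements give different modification orders on $z$, so

$$C(P_\varphi)\ge(K!)^g=N^{g/D+o(1)}. \tag{4}$$

**Approximate counters.** Assume $\lambda/\tau+2\mu<1$. Choose $s>\lambda$ with $s/\tau+2\mu<1$. For large $f$, choose $g$ so that $D=\lfloor cf/s\rfloor$. As $f\to\infty$,

$$\frac{d+f}{D}\to s,\qquad
\frac{g-d-f-2}{D}=1-\frac{2d+3f+4}{D}\to1-\frac s\tau>2\mu.$$

Fix $f$ large enough that the first quotient exceeds $\lambda$ and the second exceeds $2\mu$. In particular, $g>0$.

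For large $m$, the lower bound in (4) exceeds $4N^{2\mu}U$. So a $(2N^\mu,1/4)$-approximate counter decides satisfiability with error at most $1/4$: accept when its output exceeds $2N^\mu U$. By (2), this takes time $2^{(1-\eta)m}|\varphi|^{O(1)}$ for some constant $\eta>0$.

**Exact counters.** Assume $\lambda<\gamma$, and take $g=0$. Then

$$\frac{d+f}{D}=\frac{d+f}{d+2f+2}\to\gamma\qquad\text{as }f\to\infty.$$

Fix $f$ so that this quotient exceeds $\lambda$. Let $P_0$ be the same program with a checker that never writes to *flag*.

If $\varphi$ is unsatisfiable, then $C(P_\varphi)=C(P_0)$. If it is satisfiable, map each maximal graph of $P_0$ to a maximal graph of $P_\varphi$ by appending the write to *flag* whenever the checker's test succeeds. This map is injective. It misses the graphs in which an amplifier reads $1$, and such graphs exist. Hence $C(P_\varphi)>C(P_0)$.

Comparing the two counts, with a constant number of repetitions, decides satisfiability with error at most $1/4$. By (2), the running time is again $2^{(1-\eta)m}|\varphi|^{O(1)}$.

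**Unbiased estimators.** Given an estimator as in part 3, average $O(N^{\lambda'})$ independent copies. By Chebyshev's inequality, the average is within a factor $2$ of $C(P)$ with probability at least $7/8$. Abort after eight times the bound on its expected running time. This gives a $(2,1/4)$-approximate counter with running time $\tilde O(N^{\lambda+\lambda'})$, which is the case $\mu=0$ above.

**Black-box algorithms.** Let $\varphi$ be either identically false or true at exactly one point. Pad these circuits, and their programs, to common sizes polynomial in $m$. A call to a thread procedure evaluates $\varphi$ at no more than one point. Thus a black-box algorithm of any of the three kinds would distinguish the two cases, with error at most $1/4$, using $T\le2^{(1-\eta)m}m^{O(1)}$ evaluations of $\varphi$.

Fix its random choices and run it on the false function. If the satisfying point is chosen uniformly, this execution evaluates it with probability at most $T/2^m$. Otherwise the two executions are identical. The acceptance probabilities must differ by at least $1/2$, so $T\ge2^{m-1}$. This is a contradiction for large $m$. ∎

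### A.2 Proof of Theorem 2.3

Let $\varphi$ be a CNF formula with $m$ variables. Fix a constant $g$, and take $K\ge m$ polynomial in $|\varphi|$. We use three Boolean locations, *mail*, *flag* and $z$.

One thread writes $1,0,1,0,\dots$ to *mail*, making $2m$ writes. A checker reads *mail* $m$ times and writes $1$ to *flag* if the values satisfy $\varphi$. Every assignment can be read: schedule the $i$-th read just after write $2i-1$ or just after write $2i$. There are also $K$ amplifiers, as in Appendix A.1. Every run has at most $n=(g+5)K$ events.

If $\varphi$ is unsatisfiable, every amplifier reads the initial value. A maximal graph is then determined by the interleaving of the first two threads, so

$$C(P)\le2^{3m}\le2^n=N^{o(1)}.$$

If $\varphi$ is satisfiable, then

$$C(P)\ge(K!)^g=N^{g/(g+5)-o(1)}.$$

Choose $g$ with $g/(g+5)>1-2\epsilon$. For large $K$, the two bounds differ by a factor greater than $N^{1-2\epsilon}$. A polynomial-time $(N^{1/2-\epsilon},1/4)$-approximate counter would therefore put SAT in BPP, which implies RP = NP.

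Finally, write all threads without loops, and choose $K$ at least as large as the number of instructions in the first two threads. The whole program then has at most $(g+g_0)K$ instructions, for an absolute constant $g_0$. Pad it to exactly this number with local instructions. The same argument, with $g_0$ in place of $5$, applies when $n$ counts instructions. ∎
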